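# Limits of Information Criteria in Joint Likelihood-based Principal Components Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well information criteria can select the number of components in joint likelihood-based principal components regression. The data are $n$ normal observations of $p$ predictors and $r$ responses, with $p\to\infty$, $p/n\to0$, and $r/p\to y<\infty$. There are a fixed number of strong components and at most one weak component. When $y>0$, candidate models have $o(p)$ components. We show that the critical penalty per parameter, below which criteria overfit, equals Akaike's value 2 for every $y\le1$ and equals $(1+\sqrt y)^2/(1+y)$ for $y\ge1$. For each larger penalty we find the boundary between weak components that are selected and those that are missed. For fixed $r$ we also settle the critical case. Without a weak component, AIC is consistent if and only if $p/n^{3/7}\to\infty$. A component with spike $\theta\sqrt{p/n}$ and adjusted signal-to-noise ratio $\mu p/n$ leaves the limit law of the likelihood ratio unchanged when $\theta+\mu<1$. No deterministic penalty can then consistently decide whether that component is present, although a spectral selector can whenever $\mu>0$.

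## 1 Introduction

Principal components regression (PCR) replaces $p$ predictors by $k$ linear combinations with large variance, so every application requires a choice of $k$. Ekvall (2020) fits a PCR model by a joint likelihood, which lets the responses influence the components. He proves consistency for known $k$ when $p/n\to0$, proposes information criteria for choosing $k$, and compares them in simulations. One expects the responses to help with this choice as well. We find exactly how much they help, and we show that the criteria leave some of the information in the responses unused.

Let the rows of $Y\in\mathbb R^{n\times r}$ and $X\in\mathbb R^{n\times p}$ be independent mean-zero observations, with regression coefficient $\beta$, error covariance $\Sigma$, and predictor covariance $\Sigma_X$. The model with $k$ components is
$$\beta=U\gamma,\qquad \Sigma_X=\tau(I_p+UDU^{\mathsf T}),\tag{1}$$
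where $U\in\mathbb R^{p\times k}$ is semi-orthogonal, $D$ is diagonal and positive semi-definite, and $\tau>0$. Put $S=X^{\mathsf T}X/n$, and let $\hat g(k)$ be the global minimum over (1) of
$$\log|\Sigma|+n^{-1}\operatorname{tr}\{(Y-X\beta)^{\mathsf T}(Y-X\beta)\Sigma^{-1}\}+\log|\Sigma_X|+\operatorname{tr}(S\Sigma_X^{-1}).$$
The selected number $\hat k$ is the smallest minimizer, over $0\le k\le k_{\max}$, of
$$\mathbb I(k)=n\hat g(k)+\rho_n d(k).$$
The parameter count $d(k)$ satisfies $d(k+1)-d(k)=p+r-k$ for $k\le p-2$ and $d(p)-d(p-1)=r$ (Ekvall, 2020, Proposition 3.1). AIC has $\rho_n=2$ and BIC has $\rho_n=\log n$.

Much is known about the two parts of this likelihood separately. For principal components analysis, Nadler (2010) approximates the overfitting probability of AIC by a Tracy–Widom tail. Bai et al. (2018) give consistency conditions for AIC and BIC when $p/n$ has a positive limit, and Drton et al. (2026) treat the singular BIC. Chakraborty et al. (2020) show that a suitable penalty works arbitrarily close to the spike threshold, below which consistent detection is impossible (Onatski et al., 2013). For reduced-rank regression, the relevant penalty per component is $(\sqrt p+\sqrt r)^2$ (Bunea et al., 2011; Giraud, 2011).

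In both problems, the likelihood ratio is governed by the eigenvalues of one matrix. In (1), an added direction must instead trade variance against fit, and we find two consequences. First, the critical penalty stays at 2 for all $r/p\le1$, even though the responses then contribute up to half of the added parameters. Second, tuning the penalty no longer reaches the detection limit.

The random matrices that arise are those of the Gaussian contextual block model of Deshpande et al. (2018), who found its detection boundary and an optimally weighted spectral statistic. We transfer that boundary to (1) as a benchmark. Our main results concern the weighting chosen by the likelihood, and the fluctuations of the likelihood ratio.

Section 2 analyzes the criteria and Section 3 gives the benchmark. Section 4 discusses limitations. Proofs omitted from the text are in Appendix A.

## 2 Asymptotic results

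### 2.1 The critical penalty

Write $\varepsilon=\sqrt{p/n}$. We use $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Parameters may depend on $n$.

**Assumption 1.** The observations are multivariate normal, with error covariance $\Sigma\succ0$ and
$$\Sigma_X=\tau_*(I_p+U_*DU_*^{\mathsf T}+\delta uu^{\mathsf T}),\qquad \beta=U_*\gamma+ub^{\mathsf T},$$
where $[U_*,u]\in\mathbb R^{p\times(k_0+1)}$ is semi-orthogonal, $\delta\ge0$, and $b\in\mathbb R^r$.

**Assumption 2.** The number $k_0\ge0$ is fixed, the diagonal of $D$ is bounded away from zero and infinity, and $\tau_*\|\gamma\Sigma^{-1/2}\|^2$ is bounded.

**Assumption 3.** $p\to\infty$, $p/n\to0$, $r\ge1$, and $r/p\to y\in[0,\infty)$.

**Assumption 4.** With $\Xi=\Sigma+\tau_*\gamma^{\mathsf T}D^{-2}(I+D)\gamma$, the following limits are finite:
$$\theta=\lim\delta/\varepsilon,\qquad \mu=\lim \tau_*b^{\mathsf T}\Xi^{-1}b/\varepsilon^2.$$

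**Assumption 5.** $\rho_np/n\to0$ and $k_0<k_{\max}\le p$. If $y>0$, then $k_{\max}=o(p)$.

We call the columns of $U_*$ strong components and $u$ the weak component. There is no weak component if $\delta=0$ and $b=0$. The true number of components is then $k_0$, and otherwise it is $k_0+1$. The second term of $\Xi$ accounts for estimating $U_*$. When $r$ is fixed, as in Ekvall (2020), Assumption 5 permits the full range $k_{\max}=p$.

For $a\ge0$ and $0<g<1$, define
$$K_a(g)=\frac1g+\frac y{1-g}+a^2g,\qquad \mathcal G(a)=\Big\{g\in(0,1):a\theta g+\frac{\mu g}{1-g}\le1\Big\},$$
$$\psi(a)=\inf_{g\in\mathcal G(a)}K_a(g),\qquad \Lambda=\sup_{a\ge0}\{\psi(a)-a^2/2\}.$$
Let $\psi_0$ and $\Lambda_0$ be the same quantities at $\theta=\mu=0$. Put $g_0=\min\{1/2,1/(1+\sqrt y)\}$ and $h(g)=\{K_0(g)-K_0(g_0)\}/(1/2-g)$ on $(0,g_0)$, with $h(g_0)=4(1-y)_+$ by continuity. Finally, let
$$N(\theta,\mu)=\sup_{0<g\le g_0}\Big\{\theta g\sqrt{h(g)}+\frac{\mu g}{1-g}\Big\}.$$

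**Proposition 2.1.** *We have*
$$\rho_*:=\frac{\Lambda_0}{1+y}=\begin{cases}2,&y\le1,\\ (1+\sqrt y)^2/(1+y),&y\ge1.\end{cases}$$
*Moreover $\Lambda\ge\Lambda_0$, with equality if and only if $N(\theta,\mu)\le1$. If $y\le1/3$, then*
$$N(\theta,\mu)=\sqrt{1-y}\,\theta+\mu.$$
*If $y>0$, then $N<1$ at all but one point of the arc $\theta^2+\mu^2/y=1$, $\theta,\mu\ge0$. The exception is $(\sqrt{1-y},y)$ for $y\le1$ and $(0,\sqrt y)$ for $y\ge1$.*

Write $\mathrm{LR}_m=n\{\hat g(k_0)-\hat g(k_0+m)\}$. Our first main result is the following.

**Theorem 2.2.** *Suppose Assumptions 1–5 hold and $\rho_n\to\rho\in[0,\infty]$. Then $\mathrm{LR}_1/p\to\Lambda$ in probability. With probability tending to one,*

1. *$\hat k=k_0$ if $\rho>\Lambda/(1+y)$;*
2. *$\hat k=k_0+1$ if $\rho_*<\rho<\Lambda/(1+y)$;*
3. *$\hat k>k_0$ if $\rho<\rho_*$, even when there is no weak component.*

Thus $\rho_*$ is the critical penalty, and some larger constant penalty finds the weak component if $N(\theta,\mu)>1$. Every larger one misses it if $N(\theta,\mu)\le1$.

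The proof uses three lemmas. Differences of $\hat g$ are invariant under scalar multiplication and rotation of $X$, and under invertible linear maps of $Y$. Hence we take $\tau_*=1$, $\Sigma=I_r$, and $U_*=[I_{k_0},0]^{\mathsf T}$ in all proofs. Partition $X=[X_1,X_2]$ and $S$ accordingly, put $q=p-k_0$, and regard $u$ as a vector in $\mathbb R^q$. Define
$$\tilde Y=\{Y-X_1(I+D^{-1})\gamma\}\Xi^{-1/2},\qquad W_n=\frac{S_{22}-I_q}{\varepsilon},\qquad G_n=\frac{X_2^{\mathsf T}\tilde Y}{n\varepsilon},$$
and, maximizing over orthonormal $w_1,\dots,w_m\in\mathbb R^q$,
$$T_m=\max\sum_{j=1}^m\Big\{\tfrac12(w_j^{\mathsf T}W_nw_j)_+^2+\|G_n^{\mathsf T}w_j\|^2\Big\}.$$
All lemmas about the data are under Assumptions 1–4, and $m_n\ge1$ denotes any sequence that is $o(p)$.

**Lemma 2.3.** *For some $c>0$, with probability tending to one, $\mathrm{LR}_m\le-cn$ for $-k_0\le m<0$. Also $\mathrm{LR}_1/p=T_1+o_P(1)$, and $\mathrm{LR}_m/p\le T_m+m\,o_P(1)$ uniformly in $1\le m\le m_n$.*

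**Lemma 2.4.** *In probability, $\lambda_{\max}(aW_n+G_nG_n^{\mathsf T})\to\psi(a)$ uniformly on bounded sets of $a\ge0$, and $T_1\to\Lambda$. For fixed $m$,*
$$T_m\le\Lambda+(m-1)\Lambda_0+o_P(1).$$
*For some constant $C$, $T_m\le C+m\{\Lambda_0+o_P(1)\}$ uniformly in $m$.*

**Lemma 2.5.** *If $y=0$ and $\liminf\rho_n\ge2$, then for each $\alpha>0$, with probability tending to one, $\mathbb I(k)>\mathbb I(k_0)$ for all $k\ge\alpha p$.*

*Proof of Theorem 2.2.* Lemmas 2.3 and 2.4 give the limit of $\mathrm{LR}_1/p$. Since $\rho_np=o(n)$, Lemma 2.3 rules out $\hat k<k_0$. Uniformly in $1\le m\le m_n$,
$$\{\mathbb I(k_0)-\mathbb I(k_0+m)\}/p=\mathrm{LR}_m/p-m\rho_n\{1+y+o(1)\}.\tag{2}$$
In case 3 this has a positive limit at $m=1$, because $\Lambda\ge\Lambda_0$.

In cases 1 and 2 we may assume $k_{\max}=o(p)$. For $y=0$ this follows from Lemma 2.5 on letting $\alpha\to0$ slowly enough. Since $T_m\le mT_1$, in case 1 the expression (2) is negative for all $m\ge1$ with probability tending to one.

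In case 2, (2) tends to $\Lambda-\rho(1+y)>0$ at $m=1$. The last bound in Lemma 2.4 makes it negative for all $m$ exceeding some constant. For each remaining $m\ge2$, the bound for fixed $m$ puts it below its value at $m=1$ by at least $(m-1)\{\rho(1+y)-\Lambda_0\}-o_P(1)$. □

### 2.2 A fixed number of responses

Theorem 2.2 does not cover AIC when $y\le1$. It also leaves open whether a finely tuned sequence $\rho_n\to\rho_*$ could find weaker components. For fixed $r$ we answer both questions. Let $\phi(x)=x-1-\log x$, let $F_{\rm TW}$ be the real Tracy–Widom distribution function, and put
$$t_n=n\phi\{(1+\varepsilon)^2\}=2p-\{2/3+o(1)\}p^{3/2}n^{-1/2}.$$

**Theorem 2.6.** *Suppose Assumptions 1–4 hold, $r$ is fixed, and $\theta+\mu<1$. Then $(\mathrm{LR}_1-t_n)/(2p^{1/3})$ converges in distribution to $F_{\rm TW}$. If Assumption 5 also holds, then*
$$\mathsf P(\hat k=k_0)=F_{\rm TW}\Big(\frac{\rho_np-t_n}{2p^{1/3}}\Big)+o(1).$$

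The reason is that, in this region, the responses and the weak component change the likelihood ratio by only $O_P(1)$.

**Lemma 2.7.** *Let $r$ be fixed and $\theta+\mu<1$. There is a variable $\ell_0$, distributed as the largest eigenvalue of the sample covariance matrix of $n$ draws from $\mathcal N(0,I_q)$, such that $\mathrm{LR}_1=n\phi(\ell_0)+O_P(1)$ and, uniformly in $1\le m\le m_n$,*
$$\mathrm{LR}_m+2m(m-1)\le m\{n\phi(\ell_0)+O_P(1)\}.$$

*Proof of Theorem 2.6.* The Tracy–Widom limit for white Wishart matrices holds for any sequence $n\ge q\to\infty$ (Ramírez et al., 2011, Theorem 1.4). It gives $\ell_0=(1+\varepsilon)^2+\varepsilon p^{-2/3}\chi_n$, where $\chi_n$ has limit law $F_{\rm TW}$. Near this point $\phi'=2\varepsilon\{1+o(1)\}$, so
$$n\phi(\ell_0)=t_n+2p^{1/3}\{\chi_n+o_P(1)\}.$$
Lemma 2.7 now gives the first claim.

For the second, pass to a subsequence on which $\rho_n\to\rho$. Since $\Lambda=2$, Theorem 2.2 covers $\rho\ne2$. If $\rho=2$, Lemmas 2.3 and 2.5 restrict attention to $k_0\le k\le k_0+m_n$. There,
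$$d(k_0+m)-d(k_0)=m(p+r-k_0)-m(m-1)/2.$$
By Lemma 2.7, $\mathbb I(k_0)-\mathbb I(k_0+m)\le m\{n\phi(\ell_0)-\rho_np+O_P(1)\}$, with equality at $m=1$. Continuity of $F_{\rm TW}$ finishes the proof. □

The next corollary is our lower bound. It applies to penalties of any form.

**Corollary 2.1.** *Let $r$ be fixed, and let $\hat k$ minimize $n\hat g(k)+\mathrm{pen}_n(k)$ over a set containing $k_0$ and $k_0+1$, for any deterministic $\mathrm{pen}_n$. Let $\mathsf P_0$ and $\mathsf P_1$ satisfy Assumptions 1–4 with the same $k_0$, $p$, and $r$. If $\mathsf P_0$ has no weak component and $\mathsf P_1$ has one with $\theta+\mu<1$, then*
$$\limsup\{\mathsf P_0(\hat k=k_0)+\mathsf P_1(\hat k=k_0+1)\}\le1.$$
*If instead $\theta+\mu>1$, both probabilities tend to one for $\mathrm{pen}_n=\rho d$ with any $\rho\in(2,\Lambda)$.*

*Proof.* Put $s_n=\mathrm{pen}_n(k_0+1)-\mathrm{pen}_n(k_0)$. The sum is at most $\mathsf P_0(\mathrm{LR}_1\le s_n)+\mathsf P_1(\mathrm{LR}_1\ge s_n)$. With the same centering and scaling, $\mathrm{LR}_1$ has the same continuous limit under both laws. The last claim follows from Theorem 2.2 and Proposition 2.1. □

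Setting $\rho_n=2$ in Theorem 2.6 gives the behavior of AIC.

**Corollary 2.2.** *Under Assumptions 1–5, with $r$ fixed and no weak component, AIC is correct with probability*
$$F_{\rm TW}\big(p^{7/6}/(3\sqrt n)\big)+o(1).$$
*It is therefore consistent if and only if $p/n^{3/7}\to\infty$. If $p/n^{3/7}\to0$, the probability tends to $F_{\rm TW}(0)\approx0.83$.*

For principal components analysis alone, this formula is what the approximation of Nadler (2010) suggests. The corollary proves it for the joint likelihood, with strong components present and all $p+1$ candidate models allowed.

## 3 Selecting $k$ without the likelihood

To see what the criteria lose, consider the following selector. Let $\tilde k$ count the eigenvalues of $S$ that exceed $(1+\sqrt\varepsilon)\lambda_{\min}(S)$. Let $\tilde\tau$ be the mean of the remaining eigenvalues, and let $\tilde V$ hold their eigenvectors. Form $\tilde\Xi$ as in Assumption 4, using $\tilde\tau$, $\tilde D=\operatorname{diag}\{\lambda_j(S)/\tilde\tau-1\}_{j\le\tilde k}$, and the classical PCR estimates of $\gamma$ and $\Sigma$ with $\tilde k$ components. For constants $a$ and $t$, set $\check k=\tilde k+1$ if
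$$\lambda_{\max}\Big[\tilde V^{\mathsf T}\Big\{a\,\frac{S-\tilde\tau I}{\tilde\tau\varepsilon}+\frac{S_{XY}\tilde\Xi^{-1}S_{XY}^{\mathsf T}}{\tilde\tau\varepsilon^2}\Big\}\tilde V\Big]>t,\tag{3}$$
where $S_{XY}=X^{\mathsf T}Y/n$, and set $\check k=\tilde k$ otherwise. Below, $0/0=0$ and $\mu^2/0=\infty$ for $\mu>0$.

**Theorem 3.1.** *Consider sequences satisfying Assumptions 1–4, and let $\theta_1,\mu_1\ge0$.*

1. *If $\theta_1^2+\mu_1^2/y>1$, there are $a$ and $t$, depending only on $(\theta_1,\mu_1,y)$, for which $\check k$ is consistent both when there is no weak component and when $\theta\ge\theta_1$ and $\mu\ge\mu_1$.*
2. *If $\theta_1^2+\mu_1^2/y<1$ and a selector is consistent along a sequence with no weak component, then a weak component with $(\theta,\mu)=(\theta_1,\mu_1)$ can be added so that the selector still returns $k_0$ with probability tending to one.*

The ellipse is the one found by Deshpande et al. (2018). For fixed $r$, the entire triangle $\mu>0$, $\theta+\mu<1$ thus permits consistent selection, but not by any deterministic penalty on the joint likelihood. For $y>0$, Proposition 2.1 shows that the boundary attainable with penalties $\rho>\rho_*$ touches the ellipse at exactly one point.

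## 4 Discussion

The proofs indicate why the criteria lose information. For fixed $r$, a spurious component can gain about $2p$ in the likelihood ratio by following the largest noise eigenvalue of the predictors. A real component with $\theta=0$ gains only about $(1+\mu)p$. When $\mu<1$, the likelihood prefers the spurious one, and no penalty can undo that preference.

Our results concern global maximizers, normal data, and at most one weak component. When $r$ grows, we have not treated $\rho_n\to\rho_*$, and when $y>0$ we have not treated candidate models with a number of components proportional to $p$. The results are about identifying $k$. They do not say that fitting a barely detectable component improves prediction.

## A Proofs

Matrix remainders are in spectral norm. The symbols $O_P$ and $o_P$ are uniform over the subspaces, vectors, and dimensions under consideration.

The extreme singular values of an $n\times j$ standard normal matrix lie within $\sqrt n\pm(\sqrt j+t)$, except with probability at most $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence the sample covariance of $(X,Y)$ is within $O_P(\varepsilon)$ of the population covariance with $\delta=0$ and $b=0$. We call the latter the *reference covariance*. Its eigenvalues are bounded away from zero and infinity. By Chebyshev's inequality, $\operatorname{tr}S=p+\operatorname{tr}D+O_P(\varepsilon)$.

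*Proof of Proposition 2.1.* The function $K_0$ is strictly convex and decreasing on $(0,g_0]$. Thus $0<h<-K_0'$ on $(0,g_0)$, while $h(g_0)=-K_0'(g_0)$. Since $h'=(K_0'+h)/(1/2-g)$, the function $h$ decreases strictly from infinity to $h(g_0)$. For $g\le g_0$,
$$K_a(g)-a^2/2-K_0(g_0)=(1/2-g)\{h(g)-a^2\}.\tag{4}$$
At $g=g_0$ this is non-positive, so $\Lambda_0\le K_0(g_0)$. When $a^2=h(g_0)$, the point $g_0$ minimizes $K_a$ and (4) vanishes there. Hence $\Lambda\ge\Lambda_0=K_0(g_0)$, which gives $\rho_*$.

Let $g_a$ be the smallest $g$ making (4) non-positive. It equals $g_0$ if $a^2\le h(g_0)$, and otherwise solves $h(g_a)=a^2$. The set $\mathcal G(a)$ is a relatively closed interval in $(0,1)$ with left endpoint zero. Therefore $\psi(a)-a^2/2\le\Lambda_0$ if and only if $g_a\in\mathcal G(a)$. Requiring this for all $a$ is the condition $N\le1$.

For $y\le1$ we have $g^2h(g)=2g-2yg^2/(1-g)$, whose derivative on $(0,1/2]$ is at least $2-6y$. So when $y\le1/3$, the supremum defining $N$ is attained at $1/2$.

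Finally, $h<-K_0'$ says that $g^2h(g)+yg^2/(1-g)^2<1$ for $g<g_0$, with equality at $g_0$. The expression defining $N$ tends to zero as $g\to0$, so its supremum is attained. The Cauchy–Schwarz inequality and its equality case give the last claim. □

### A.1 Reducing the likelihood

Let $\varphi(x)=\phi(x)\mathbf 1(x\ge1)$, which is convex and 1-Lipschitz. For a subspace $\mathcal U$ with orthonormal basis $U$, let $S_{Y|\mathcal U}$ be the residual covariance from regressing $Y$ on $XU$, and define
$$J_\tau(\mathcal U)=\operatorname{tr}\varphi(U^{\mathsf T}SU/\tau)-\log|S_{Y|\mathcal U}|.$$
Given $(\tau,\mathcal U)$, the optimal $U^{\mathsf T}\Sigma_XU$ is obtained from $U^{\mathsf T}SU$ by raising eigenvalues below $\tau$ to $\tau$. Consequently
$$r-\hat g(k)=\max_{\tau>0,\ \dim\mathcal U=k}\{J_\tau(\mathcal U)-p\log\tau-\operatorname{tr}S/\tau\}.\tag{5}$$

**Lemma A.1.** *For $0\le m\le m_n$, every maximizer of (5) with $k=k_0+m$ satisfies*
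$$\|(I-P_{\mathcal U})U_*\|^2=O_P(\varepsilon),\qquad |\tau-1|=O_P\{(m+1)\varepsilon/p\},$$
*where $P_{\mathcal U}$ is the orthogonal projection. The first claim of Lemma 2.3 also holds.*

*Proof.* Let $s_1\ge\dots\ge s_k$ be the eigenvalues of $U^{\mathsf T}SU$. By interlacing, $s_j=1+O_P(\varepsilon)$ for $j>k_0$. Stationarity in $\tau$ gives $p\tau+\sum_j(s_j-\tau)_+=\operatorname{tr}S$. The left side has slope at least $p-k\ge p/2$, so
$$|\tau-1|\le\frac2p\Big|\operatorname{tr}S-p-\sum_j(s_j-1)_+\Big|=o_P(1).\tag{6}$$

Let $\mathcal U_*$ be the span of $U_*$. Suppose $\mathcal V\perp\mathcal U_*$, $\mathcal U'\perp\mathcal V$, and $\dim\mathcal U'\le k_0$. We claim
$$J_\tau(\mathcal U'\oplus\mathcal V)=J_\tau(\mathcal V)+f_\tau(\mathcal U')+O_P(\varepsilon),\tag{7}$$
where $f_\tau(\mathcal U')$ is $J_\tau(\mathcal U')-J_\tau(\{0\})$ computed from the reference covariance.

The off-diagonal block $U'^{\mathsf T}SV$ has norm $O_P(\varepsilon)$ and rank at most $k_0$. Deleting it changes the eigenvalues by $O_P(\varepsilon)$ in $\ell_1$, which handles the trace term. The change in the determinant term is the log ratio of two determinants of order at most $k_0$. These are the residual covariances of $XU'$ given $XV$, and given $(XV,Y)$. Each is within $O_P(\varepsilon)$ of its reference value. Under the reference covariance, $XV$ is independent of $(XU',Y)$. This proves (7).

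The determinant part of $f_\tau$ is largest at $\mathcal U_*$. For the trace part, order the diagonal entries $D_j$ decreasingly. Let $\sigma_j$ be the eigenvalues of $I+U'^{\mathsf T}U_*DU_*^{\mathsf T}U'$, padded with ones to length $k_0$. Then $1\le\sigma_j\le1+D_j$. For $\tau$ near one, convexity of $\varphi$ gives constants $c,c'>0$ with
$$f_\tau(\mathcal U_*)-f_\tau(\mathcal U')\ge c\sum_j(1+D_j-\sigma_j)\ge c'\|(I-P_{\mathcal U'})U_*\|_F^2.\tag{8}$$
If $k<k_0$, take $\mathcal V=\{0\}$. The last norm is at least one, which proves the claim about $m<0$.

If $k=k_0+m$, choose an $m$-dimensional $\mathcal V\subseteq\mathcal U\cap\mathcal U_*^\perp$, and let $\mathcal U'$ be its orthogonal complement in $\mathcal U$. Comparing $\mathcal U$ with $\mathcal U_*\oplus\mathcal V$ in (7) shows that (8) is $O_P(\varepsilon)$. This is the first bound. It implies $s_j=1+D_j+O_P(\varepsilon)$ for $j\le k_0$, and substitution in (6) gives the second. □

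Call $(\tau,\mathcal U)$ *regular* if $|\tau-1|$ and $\|(I-P_{\mathcal U})U_*\|$ are at most $\varepsilon^{1/3}$. The maximizers in Lemma A.1 are regular with probability tending to one.

For a regular pair, $P_{\mathcal U}(S-I)P_{\mathcal U}=U_*DU_*^{\mathsf T}+o_P(1)$. By the Davis–Kahan theorem and interlacing, $\mathcal U$ therefore has an orthonormal basis $[U_1,V]$ with
$$U_1=U_*+o_P(1),\qquad U_1^{\mathsf T}SV=0,$$
$$\Delta_1:=U_1^{\mathsf T}SU_1=I+D+o_P(1),\qquad \Delta_2:=V^{\mathsf T}SV=I+O_P(\varepsilon),$$
where $\Delta_2$ is diagonal. Denote the columns of $V$ by $v_j$.

**Lemma A.2.** *For a regular pair, let $H=V^{\mathsf T}S_{XY}$, $C=D(I+D)^{-1/2}$, and $\mathcal U_\Theta=\operatorname{span}(U_1+V\Theta)$. If $\Theta=o_P(1)$, then*
$$J_\tau(\mathcal U)-J_\tau(\mathcal U_\Theta)=\operatorname{tr}\varphi(\Delta_2/\tau)+\{1+o_P(1)\}\big(\|\Theta C\|_F^2+\|H-\Theta\gamma\|_F^2\big).$$
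*The last parenthesis has minimum $\|H\Xi^{-1/2}\|_F^2$, attained at a $\Theta$ that is $o_P(1)$.*

*Proof.* The compression of $S$ to $\mathcal U_\Theta$ is similar to
$$(I+\Theta^{\mathsf T}\Theta)^{-1}(\Delta_1+\Theta^{\mathsf T}\Delta_2\Theta)=\Delta_1-\Theta^{\mathsf T}\Theta D+o_P(\|\Theta\|^2).$$
Its eigenvalues exceed $\tau$, so $\varphi=\phi$ there. Expanding the trace and log determinant shows that the trace term of $J_\tau(\mathcal U_\Theta)$ is $\operatorname{tr}\varphi(\Delta_1/\tau)-\{1+o_P(1)\}\|\Theta C\|_F^2$.

The least squares coefficients on $XU_1$ and $XV$ are $\hat\gamma=\gamma+o_P(1)$ and $\Delta_2^{-1}H$. With $R=\Delta_2^{-1}H-\Theta\hat\gamma$, the formula for restricted least squares gives
$$S_{Y|\mathcal U_\Theta}-S_{Y|\mathcal U}=R^{\mathsf T}(\Theta\Delta_1^{-1}\Theta^{\mathsf T}+\Delta_2^{-1})^{-1}R.$$
Here $H$ and $R$ are $o_P(1)$, and $S_{Y|\mathcal U}=I+o_P(1)$. The log determinants thus differ by $\{1+o_P(1)\}\|R\|_F^2$. Replacing $R$ by $H-\Theta\gamma$ costs $o_P(\|H\|_F^2+\|\Theta\|_F^2)$. This is a negligible relative error, since $C^{-1}$ and $\gamma$ are bounded.

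The minimizer is $\Theta=H\gamma^{\mathsf T}(C^2+\gamma\gamma^{\mathsf T})^{-1}$, and the minimum follows from $\Xi=I+\gamma^{\mathsf T}C^{-2}\gamma$. □

Put $\ell=\lambda_{\max}(S_{22})$ and define
$$e(w)=w^{\mathsf T}(\ell I-S_{22})w/\varepsilon,\qquad \mathcal R(w)=e(w)+\|S_{12}w\|^2/\varepsilon^2+\|G_n^{\mathsf T}w\|^2.$$
Both are $O_P(1)$ on the unit ball.

**Lemma A.3.** *For a regular pair and a unit vector $v=(x,w)\in\mathbb R^{k_0}\times\mathbb R^q$ in the span of $V$, we have $x=O_P(\varepsilon)$ and*
$$(\ell-v^{\mathsf T}Sv)/\varepsilon=e(w)+o_P\{\mathcal R(w)\},$$
$$\|\Xi^{-1/2}S_{XY}^{\mathsf T}v\|^2/\varepsilon^2=\|G_n^{\mathsf T}w\|^2+o_P\{\mathcal R(w)\}.$$

*Proof.* We have $U_1^{\mathsf T}(S-\ell I)v=0$, $U_1=U_*+o_P(1)$, and $\|(\ell I-S_{22})w\|^2=O_P\{\varepsilon^2e(w)\}$. Solving for $x$ gives
$$x=-D^{-1}S_{12}w+o_P\{\varepsilon\mathcal R(w)^{1/2}\}.$$
Hence $v^{\mathsf T}(\ell I-S)v=\varepsilon e(w)+O_P\{\varepsilon^2\mathcal R(w)\}$. With $E=Y-X_1\gamma$, we have $E^{\mathsf T}X_1/n=O_P(\varepsilon)$, and so
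$$S_{XY}^{\mathsf T}v=\gamma^{\mathsf T}(S_{11}x+S_{12}w)+E^{\mathsf T}(X_1x+X_2w)/n=\varepsilon\,\Xi^{1/2}G_n^{\mathsf T}w+o_P\{\varepsilon\mathcal R(w)^{1/2}\}.\qquad\square$$

*Proof of Lemma 2.3.* Take a maximizer for $k_0+m$. As a competitor for $k_0$, use the same $\tau$ and the minimizing $\mathcal U_\Theta$ of Lemma A.2. This gives
$$\frac{\mathrm{LR}_m}n\le\sum_{j=1}^m\Big[\varphi(v_j^{\mathsf T}Sv_j/\tau)+\{1+o_P(1)\}\|\Xi^{-1/2}S_{XY}^{\mathsf T}v_j\|^2\Big].\tag{9}$$
Since $\tau=1+o_P(\varepsilon)$, Lemma A.3 shows that the $j$th summand is
$$\varepsilon^2\{\tfrac12(w_j^{\mathsf T}W_nw_j)_+^2+\|G_n^{\mathsf T}w_j\|^2+o_P(1)\}.$$
The $w_j$ have Gram matrix $I+o_P(1)$. Symmetric orthonormalization moves each by $o_P(1)$, which proves the upper bound.

For the lower bound, let $(\tau,\mathcal U_0)$ be a maximizer for $k_0$, let $w_0$ attain $T_1$, and put $\mathcal U=\mathcal U_0+\operatorname{span}\{(0,w_0)\}$. This pair is regular, $\mathcal U_0=\mathcal U_\Theta$ for some $\Theta=o_P(1)$, and $v_1=\pm(0,w_0)+o_P(1)$. Lemma A.2 gives the reverse of (9) for this pair, with $m=1$. Lemma A.3 then gives $\mathrm{LR}_1/p\ge T_1-o_P(1)$. □

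### A.2 First-order limits

We use the following published result.

**Lemma A.4** (Bandeira et al., 2023; Lehner, 1999). *Let $\mathcal H$ be a centered symmetric Gaussian matrix of dimension $O(p)$. Suppose $\|\mathbb E\mathcal H^2\|=O(1)$ and the covariance matrix of its entries has norm $O(1/p)$. Then, for any deterministic sequence $M\succ0$,*
$$\mathcal H\preceq M^{-1}+\mathbb E(\mathcal HM\mathcal H)+o_P(1)I.$$

Specifically, put $A_0=-M^{-1}-\mathbb E(\mathcal HM\mathcal H)$. The spectral inclusion theorem of Bandeira et al. places the spectrum of $A_0+\mathcal H$ within $O_P\{p^{-1/4}(\log p)^{3/4}\}$ of that of its free model. Lehner's variational formula shows that the latter spectrum is non-positive.

*Proof of Lemma 2.4.* Put $\Omega=(I+\delta uu^{\mathsf T})^{1/2}$. Then
$$X_2=X_0\Omega,\qquad \tilde Y=Y_0+X_2ub^{\mathsf T}\Xi^{-1/2},\tag{10}$$
where $X_0$ and $Y_0$ are independent standard normal matrices. The matrix $G=X_0^{\mathsf T}Y_0(Y_0^{\mathsf T}Y_0)^{-1/2}/\sqrt p$ has independent $\mathcal N(0,1/p)$ entries. It is independent of the residual Wishart matrix of $X_0$ given $Y_0$.

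After centering and scaling, that Wishart matrix has a semicircular limiting spectrum (Bai and Yin, 1988), and its extreme eigenvalues tend to $\pm2$. Replacing its ordered eigenvalues by those of an independent Gaussian orthogonal ensemble (GOE) matrix therefore changes it by $o_P(1)$. We obtain a GOE matrix $W$ with off-diagonal variance $1/p$, independent of $G$, and a deterministic unit vector $\nu$, such that
$$W_n=W+\theta uu^{\mathsf T}+o_P(1),\qquad G_n=G+\sqrt\mu\,u\nu^{\mathsf T}+o_P(1).\tag{11}$$

*Upper bounds.* Fix $m$, a symmetric $m\times m$ matrix $A$, and $Q=\operatorname{diag}(g_1,\dots,g_m)$ with entries in $(0,1)$. Apply Lemma A.4 with
$$\mathcal H=\begin{pmatrix}A\otimes W&I\otimes G\\ I\otimes G^{\mathsf T}&0\end{pmatrix},\qquad M=\operatorname{diag}\{Q\otimes(I+\sqrt p\,uu^{\mathsf T}),\ (I-Q)^{-1}\otimes(I+\sqrt p\,\nu\nu^{\mathsf T})\}.$$
Up to $o(1)$,
$$M^{-1}=\operatorname{diag}\{Q^{-1}\otimes(I-uu^{\mathsf T}),\ (I-Q)\otimes(I-\nu\nu^{\mathsf T})\},$$
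$$\mathbb E(\mathcal HM\mathcal H)=\operatorname{diag}[\{AQA+y(I-Q)^{-1}\}\otimes I,\ Q\otimes I].$$
Let $V=[w_1,\dots,w_m]$ be semi-orthogonal with $u^{\mathsf T}w_j=0$ for $j>1$. Put $b_j=G_n^{\mathsf T}w_j$, and let $a_j$ be the norm of column $j$ of $A$. Evaluate the matrix inequality at the stacked vector $(w_1,\dots,w_m,b_1,\dots,b_m)$. Using (11), $A_{11}\le a_1$, and
$$2\sqrt\mu\,(u^{\mathsf T}w_1)(\nu^{\mathsf T}b_1)\le\frac{\mu(u^{\mathsf T}w_1)^2}{1-g_1}+(1-g_1)(\nu^{\mathsf T}b_1)^2,$$
we get
$$\operatorname{tr}(AV^{\mathsf T}W_nV)+\|G_n^{\mathsf T}V\|_F^2\le\sum_jK_{a_j}(g_j)+(u^{\mathsf T}w_1)^2\Big(a_1\theta+\frac\mu{1-g_1}-\frac1{g_1}\Big)+o_P(1).$$
The last parenthesis is non-positive when $g_1\in\mathcal G(a_1)$. Optimizing the $g_j$ bounds the left side by
$$\psi(a_1)+\sum_{j>1}\psi_0(a_j)+o_P(1).\tag{12}$$
For $m=1$, this is the upper bound on the largest eigenvalue.

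The sum defining $T_m$ equals $\operatorname{tr}(AV^{\mathsf T}W_nV)+\|G_n^{\mathsf T}V\|_F^2-\|A\|_F^2/2$ for $A=\operatorname{diag}\{(w_j^{\mathsf T}W_nw_j)_+\}$. This expression is invariant under $(V,A)\mapsto(VO,O^{\mathsf T}AO)$ for orthogonal $O$. We may therefore arrange that $u^{\mathsf T}w_j=0$ for $j>1$. With probability tending to one, $A$ lies in a fixed compact set, on which the expression is Lipschitz in $A$. Applying (12) on a finite net and using $\|A\|_F^2=\sum_ja_j^2$ proves the bound for fixed $m$.

For general $m$, (11) shows that replacing $(W_n,G_n)$ by $(W,G)$ changes the $j$th summand by at most $C'\{(u^{\mathsf T}w_j)^2+(\nu^{\mathsf T}G^{\mathsf T}w_j)^2\}+o_P(1)$. The terms in braces sum to at most $1+\|G\nu\|^2=2+o_P(1)$. Each remaining summand is at most $\Lambda_0+o_P(1)$.

*Lower bound.* We use the finite-rank perturbation argument of Benaych-Georges and Nadakuditi (2011). Up to $o_P(1)$, $aW_n+G_nG_n^{\mathsf T}=M_0+BB^{\mathsf T}$, where
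$$M_0=aW+G(I-\nu\nu^{\mathsf T})G^{\mathsf T},\qquad B=[\sqrt{a\theta}\,u,\ G\nu+\sqrt\mu\,u].$$
The matrix $M_0$ is orthogonally invariant and independent of $B$. The Cauchy transform $g(x)$ of its limiting spectral law satisfies $K_a\{g(x)\}=x$ for large $x$ (Marchenko and Pastur, 1967; Pastur, 1972). Also
$$B^{\mathsf T}B\to B_*=\begin{pmatrix}a\theta&\sqrt{a\theta\mu}\\ \sqrt{a\theta\mu}&1+\mu\end{pmatrix}.$$

Suppose that, along a subsequence, $\lambda_{\max}(M_0+BB^{\mathsf T})\le z'<z$ with probability bounded away from zero. The limiting law is then supported in $(-\infty,z']$. On that event, invariance gives
$$I\succeq B^{\mathsf T}(zI-M_0)^{-1}B=g(z)B_*+o_P(1).$$
Hence $g(x)B_*\prec I$ for all $x>z$. Computing the determinant shows that $g(x)\in\mathcal G(a)$. The identity $K_a\{g(x)\}=x$ extends analytically to $x>z$, so $\psi(a)\le z$. This proves the lower bound.

Convergence is uniform on bounded sets because $\|W_n\|=O_P(1)$. Finally, $T_1=\sup_{a\ge0}\{\lambda_{\max}(aW_n+G_nG_n^{\mathsf T})-a^2/2\}$, with maximizer at most $\|W_n\|$. Thus $T_1\to\Lambda$. □

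*Proof of Lemma 2.5.* Let $F$ and $f(x)=\sqrt{4-x^2}/(2\pi)$ be the semicircle distribution function and density. Put
$$\omega(x)=\min_t\int_{-2}^x(s-t)^2\,dF(s),$$
and define $x_k\in[-2,2]$ by $F(x_k)=1-k/p$.

Taking $\Sigma_X=\operatorname{diag}(S_{11},I)$ and regressing on $X_1$ gives
$$\hat g(k_0)-\hat g(p)\le\operatorname{tr}\phi(S_{22})+O_P(r\varepsilon^2)=p\varepsilon^2\{1/2+o_P(1)\}.$$
For $k_0\le k<p$, let $\bar\lambda_k$ be the mean of the $p-k$ smallest eigenvalues of $S$. Minimizing the two parts of the likelihood separately (Tipping and Bishop, 1999) gives
$$\hat g(k)-\hat g(p)\ge\sum_{j>k}\phi\{\lambda_j(S)/\bar\lambda_k\}=p\varepsilon^2\{\omega(x_k)/2+o_P(1)\}.$$
The last step uses (11), interlacing, and the semicircle law. Uniformly in $k_0\le k\le p$, it follows that
$$\frac{\mathrm{LR}_{k-k_0}}{p^2}\le\frac{1-\omega(x_k)}2+o_P(1),\qquad \frac{2\{d(k)-d(k_0)\}}{p^2}=1-F(x_k)^2+o(1).$$
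By compactness, it suffices to show $1-\omega(x)<2\{1-F(x)^2\}$ for $x<2$.

Let $\bar F(x)=\int_{-2}^xF$. Then $\omega(2)=1$ and $\omega'=f\bar F^2/F^2$, so it is enough that $\bar F<2F^{3/2}$ on $(-2,2)$. The difference $2F^{3/2}-\bar F$ vanishes at both endpoints, and its derivative has the sign of $9f^2-F$. The latter function runs from $0$ to $-1$, and its derivative $-9x/(2\pi^2)-f(x)$ changes sign once, from positive to negative. So the difference first increases and then decreases, and is positive in between. □

### A.3 Second-order limits

With $X_0$ as in (10), let $S_0=X_0^{\mathsf T}X_0/n$ have eigenvalues $\ell_0=l_1>\dots>l_q$. Define
$$c_j=\frac{\varepsilon}{p(l_1-l_j)}\quad(j>1),\qquad e_0(z)=z^{\mathsf T}(\ell_0I-S_0)z/\varepsilon.$$

**Lemma A.5.** *We have $\sum_{1<j\le m_n}c_j=o_P(1)$. If $P$ is a projection of bounded rank, independent of $S_0$, then for each $\eta>0$, uniformly in $z$,*
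$$\|Pz\|^2\le(1+\eta)e_0(z)+O_P(1/p)\|z\|^2.$$

*Proof.* The eigenvalue density is proportional to $\prod_jl_j^{(n-q-1)/2}e^{-nl_j/2}\prod_{i<j}(l_i-l_j)$. As in Stein's identity, its derivative in $l_1$ integrates to zero over $(l_2,\infty)$. Thus
$$\mathbb E\sum_{j>1}\frac1{l_1-l_j}=\frac n2-\frac{n-q-1}2\,\mathbb E\,l_1^{-1}.$$
Jensen's inequality and $\mathbb El_1\le(1+\varepsilon)^2+O(1/n)$ give $\mathbb E\sum_{j>1}c_j\le1+O(\varepsilon)$.

By the semicircle law, $\sum_{j>\alpha p}c_j$ converges in probability for each $\alpha>0$. Its limit increases to $\int(2-x)^{-1}dF(x)=1$ as $\alpha\downarrow0$. Fatou's lemma therefore gives
$$\lim_{\alpha\downarrow0}\limsup_n\mathbb E\sum_{1<j\le\alpha p}c_j=0.$$
This proves the first claim, and also that $\sum c_j\to1$ and $\sum c_j^2\to0$ in probability.

The eigenvectors are Haar distributed and independent of the eigenvalues. In an orthonormal basis for the range of $P$, the compression of $\varepsilon(\ell_0I-S_0)^+$ has conditional mean $(p/q)(\sum c_j)I$ and entrywise variance $O(\sum c_j^2)$. It therefore tends to $I$. Write $z=z'+z''$, with $z'$ along the leading eigenvector and $z''$ orthogonal to it. Then $\|Pz''\|^2\le\{1+o_P(1)\}e_0(z)$ and $\|Pz'\|^2=O_P(1/p)\|z\|^2$, which gives the second claim. □

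*Proof of Lemma 2.7.* For $\|w\|\le1$, put $z=\Omega w$. Since $S_{22}=\Omega S_0\Omega$, we have $\ell\ge\ell_0$ and
$$e(w)-\frac{\ell-\ell_0}\varepsilon\|w\|^2=e_0(z)-\{\theta+o_P(1)\}(u^{\mathsf T}z)^2.\tag{13}$$
As $\theta<1$, Lemma A.5 bounds the right side below by $ce_0(z)-O_P(1/p)$ for a constant $c>0$. Using this for general $w$, and for the leading eigenvector of $S_{22}$, gives
$$e(w)\ge ce_0(z)-O_P(1/p),\qquad \ell=\ell_0+O_P(\varepsilon/p).\tag{14}$$

Let $\Gamma=(X_0^{\mathsf T}X_0)^{-1/2}X_0^{\mathsf T}Y_0$, and define $\Gamma_1$ likewise with $X_1$ in place of $Y_0$. These Gaussian matrices are jointly independent of $X_0$. Let $P$ project onto the span of $u$ and their columns. For $s\in\{1/2,1\}$, we have $S_0^sz=\ell_0^sz+O_P\{\varepsilon e_0(z)^{1/2}\}$. By (10), with $B=\Gamma/\sqrt p+\sqrt\mu\,u\nu^{\mathsf T}$,
$$G_n^{\mathsf T}w=B^{\mathsf T}z+o_P\{e_0(z)^{1/2}+\|Pz\|\},\qquad \|S_{12}w\|/\varepsilon=O_P\{e_0(z)^{1/2}+\|Pz\|\}.$$

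Because $\theta+\mu<1$, we can fix $\kappa$ with $1+\mu/(1-\theta)<\kappa<2$. The columns of $[\Gamma/\sqrt p,u]$ are asymptotically orthonormal. Hence $\|BB^{\mathsf T}+\kappa\theta uu^{\mathsf T}\|$ tends to the largest eigenvalue of
$$\begin{pmatrix}\kappa\theta+\mu&\sqrt\mu\\ \sqrt\mu&1\end{pmatrix},$$
which is strictly less than $\kappa$. Lemma A.5, (13), and (14) now yield
$$\|G_n^{\mathsf T}w\|^2\le\kappa e(w)+O_P(1/p),\qquad \mathcal R(w)=O_P\{e(w)+1/p\}.\tag{15}$$

Consider a summand of (9), with $v=(x,w)$ and $s=v^{\mathsf T}Sv$. By Lemma A.1, replacing $\tau$ by one changes it by $O_P(m/n)$. We claim that, after this replacement, it is at most
$$\varphi(\ell)-c'\varepsilon^2e(w)+O_P(1/n)\tag{16}$$
for a constant $c'>0$. Put $\eta=(2-\kappa)/2$.

If $e(w)\le\eta$, then $\varphi'(s)=\varepsilon\{2-e(w)+o_P(1)\}$. Convexity gives $\varphi(s)\le\varphi(\ell)-\varphi'(s)(\ell-s)$. Since $2-\eta>\kappa$, Lemma A.3 and (15) prove (16).

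If $e(w)>\eta$, then $a=(w^{\mathsf T}W_nw)_+\le2-\eta/2$ with probability tending to one. By Lemma 2.4, the summand is at most $\varepsilon^2\{\psi(a)-a^2/2+o_P(1)\}$. Choose $g>1/2$ so close to $1/2$ that $g\in\mathcal G(2)$ and $2/g>(2-\eta/2)^2$. Then
$$\psi(a)-a^2/2-2\le(1/2-g)(2/g-a^2),$$
which is negative and bounded away from zero. Since $\varphi(\ell)=\varepsilon^2\{2+o_P(1)\}$ and $e(w)\le4+o_P(1)$, (16) holds again.

Summing (16) and using (14), we obtain
$$\mathrm{LR}_m\le m\{n\phi(\ell_0)+O_P(m)\}-c''p\sum_{j\le m}e_0(\Omega w_j)$$
for a constant $c''>0$. The Gram matrix of the $\Omega w_j$ is at least $\{1-o_P(1)\}I$. Ky Fan's principle and the bound $(j-1)c_j\le\sum_{1<i\le m_n}c_i$ give, for $m\ge2$,
$$p\sum_{j\le m}e_0(\Omega w_j)\ge\{1-o_P(1)\}\sum_{1<j\le m}c_j^{-1}\ge\frac{\{1-o_P(1)\}\,m(m-1)}{2\sum_{1<i\le m_n}c_i}.$$
The denominator is $o_P(1)$, so this term absorbs every term of order $m(m-1)$. The upper bound follows.

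For the lower bound, adjoin the $(k_0+1)$th eigenvector of $S$ to a maximizing subspace for $k_0$, keeping the same $\tau$. That eigenvector is the $v_1$ of the resulting regular pair. Lemmas A.1 and A.2 give $\mathrm{LR}_1\ge n\varphi\{\lambda_{k_0+1}(S)\}-O_P(1)$.

Next, apply Lemma A.3 to the span of $\mathcal U_*$ and the leading eigenvector of $S_{22}$. There $e(w)=0$, so (15) and the Courant–Fischer theorem give $\lambda_{k_0+1}(S)\ge\ell-O_P(\varepsilon/p)$. Hence $\mathrm{LR}_1\ge n\phi(\ell_0)-O_P(1)$. □

### A.4 The detection boundary

*Proof of Theorem 3.1.* For part 1, we have $\tilde k=k_0$ with probability tending to one, $\tilde\tau=1+O_P(\varepsilon/p)$, and $\tilde\Xi=\Xi+o_P(1)$. Apply Lemma A.3 with $\mathcal U=\mathbb R^p$. The map $v\mapsto w$ is then onto $\mathbb R^q$ and an isometry up to $o_P(1)$. So the statistic in (3) is $\lambda_{\max}(aW_n+G_nG_n^{\mathsf T})+o_P(1)$, which tends to $\psi(a)$. Since $\psi$ is non-decreasing in $\theta$ and $\mu$, it suffices to find $a$ with $\psi(a)>\psi_0(a)$ at $(\theta_1,\mu_1)$, and to take $t$ in between.

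If $y>0$, the unique minimizer $g$ of $K_a$ satisfies $(ag)^2+\{\sqrt y\,g/(1-g)\}^2=1$. As $a$ ranges over $[0,\infty)$, the pair $(ag,\sqrt y\,g/(1-g))$ covers the non-negative quarter circle except $(1,0)$. Hence $g\notin\mathcal G(a)$ for some $a$, as required. If $y=0$, take $a=0$ when $\mu_1>0$, and otherwise take $a=2$.

For part 2 we use the second moment method. Put $\delta=\theta_1\varepsilon$ and $b=\sqrt{\mu_1}\,\varepsilon\nu$, with $u$ and $\nu$ independent and uniform on the unit spheres of $\mathbb R^q$ and $\mathbb R^r$. The rows of $(X_2,Y-X_1\gamma)$ are independent of $X_1$. Given $(u,\nu)$, they have covariance $I+LML^{\mathsf T}$, where $L=\operatorname{diag}(u,\nu)$ and
$$M=\begin{pmatrix}\delta&(1+\delta)\|b\|\\ (1+\delta)\|b\|&(1+\delta)\|b\|^2\end{pmatrix}.$$
For two independent draws, put $x=u^{\mathsf T}u'$, $x'=\nu^{\mathsf T}\nu'$, and $O=\operatorname{diag}(x,x')$. The mixture likelihood ratio has null second moment
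$$\mathbb E|I_2-(MO)^2|^{-n/2}\le\mathbb E\exp\Big[\frac p2\{\theta_1^2x^2+2\mu_1xx'+o(1)(x^2+x'^2)\}\Big].$$
If $\mu_1=0$, no term in $x'$ occurs. Otherwise $y>0$, and we use $2\mu_1xx'\le\mu_1^2x^2/y'+y'x'^2$ with $y'<y$ chosen so that $\theta_1^2+\mu_1^2/y'<1$. A coordinate $\xi$ of a uniform unit vector in $\mathbb R^j$ satisfies $\mathbb Ee^{tj\xi^2/2}\le(1-t)^{-1/2}$ for $0\le t<1$. The second moment is therefore bounded.

By the Cauchy–Schwarz inequality, the selector returns $k_0$ with mixture probability tending to one. If $\mu_1>0$, then $r\to\infty$ and $\Xi-I$ has rank at most $k_0$, so $\nu^{\mathsf T}\Xi^{-1}\nu\to1$ in probability. We can thus choose deterministic $(u,\nu)$ for which Assumption 4 holds with $(\theta_1,\mu_1)$ and the selector returns $k_0$ with probability tending to one. □
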